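# The Price of Instance-Optimality in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best policy identification in discounted linear Markov Decision Processes (MDPs) with a generative model. An algorithm with error probability $\delta$ needs about $T^\star\log(1/\delta)$ samples, where $T^\star$ is the characteristic time of the instance. We show that no guarantee independent of the number of states $S$ can match this instance-specific bound, and we determine what can be guaranteed instead. With effective horizon $H$, the optimal sample complexity over instances with $T^\star\le T$ is

$$\min\big\{\,T\,(\log(1/\delta)+S),\ \ H\,T^2\log(1/\delta)\,\big\},$$

up to logarithmic factors and a polynomial in the feature dimension $d$. The lower bound holds in dimension $O(\log T)$. We give one algorithm for each branch. The first attains the instance-specific bound with its exact constant as $\delta\to0$. The second has no dependence on $S$.

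## 1 Introduction

Reinforcement Learning (RL) theory offers two ways around the worst-case cost of learning a control policy. One is *function approximation*: in a linear MDP, the number of states and actions is replaced by the dimension $d$ of a known feature map. The other is *instance-optimality*: a change of measure assigns to each MDP $M$ a characteristic time $T^\star(M)$, and one seeks algorithms that use only $T^\star(M)\log(1/\delta)$ samples. In linear bandits, the two ideas have been combined successfully [3].

Taupin, Jedra and Proutière [1] set out to combine them in linear MDPs. They derived the instance-specific lower bound and relaxed it to an expression in the minimum gap $\Delta$. They then gave an algorithm whose guarantee follows the relaxation at every confidence level and does not involve $S$. This leaves a basic question: can the lower bound itself be reached without paying for the state space? We show that it cannot, even with unlimited computation, and we find the price. Write $H=1/(1-\gamma)$ and $L=\log(1/\delta)$. Our contributions are the following.

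1. We construct linear MDPs of dimension $O(\log T)$, with $T^\star\le T$, on which every algorithm needs $\tilde\Omega(\min\{TS,\,HT^2L\})$ samples. Already in dimension 7, instances with $T^\star=O(1)$ can require $\Omega(\min\{\sqrt S,\,HL\})$ samples.

2. We present LTS (Learn-Track-and-Stop), which uses $(1+\eta)T^\star L+\tilde O(\eta^{-4}d^2S\,T^\star)$ samples. Its additive term involves no gap and no minimum transition probability.

3. We present FAC (Find-and-Certify), which uses $\tilde O(d^2H\,T^{\star2}(L+d^2))$ samples for any number of states. Running both algorithms matches the lower bound, up to logarithms and powers of $d$.

These results concern sample complexity only. We do not claim that either algorithm is computationally efficient, or that the powers of $d$ are optimal.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the lower bound, and Sections 5 and 6 present the algorithms. Longer proofs are in the appendices.

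## 2 Related Work

**Linear MDPs.** The bound given in [1] is $\tilde O(dH^4(L+d)/(\Delta+\varepsilon)^2)$ for an $\varepsilon$-optimal policy. For small $\varepsilon$, Kitamura et al. [7] obtain $\tilde O(d^2H^3/\varepsilon^2)$ using variance-weighted designs, which matches the minimax lower bound of Weisz et al. [8]. Wagenmaker and Jamieson [6] give instance-dependent guarantees in the episodic setting. None of these guarantees is shown to match $T^\star$.

**Instance-optimal identification.** Track-and-Stop attains the characteristic time asymptotically in unstructured and linear bandits [2, 3]. For tabular MDPs, Al Marjani and Proutière [4] attain a relaxation of it, and Kone and Jamieson [5] prove asymptotic optimality in the episodic setting.

Simchowitz et al. [9] show that asymptotic bounds can be misleading at moderate confidence, through terms that depend on the number of arms. The closest work to ours is that of Wagenmaker and Foster [10], on regret. They relate the burn-in of instance-optimal algorithms to the difficulty of learning the optimal allocation, and their upper bounds depend on the size of the model class. Our obstruction is different. A good allocation for our hard instances is known in advance, and the burn-in is unbounded when $d$, $H$ and $1/\Delta$ are bounded.

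**Techniques.** The lower bound uses the moment-matching priors of Lepski et al. [11] and Cai and Low [12]. It is inspired by the near-linear cost of estimating the distance between two distributions [13]. Our estimators combine weighted versions of the Kiefer–Wolfowitz design [14, 7] with the mean estimator of [15]. The stopping rule of LTS is a mixture likelihood ratio test as in [16], analyzed with the volume argument of [17]. Our perturbation arguments are related to reward shaping [18], and planning with a reduced discount factor appears in [19].

## 3 Models and Objectives

### 3.1 Discounted linear MDPs

The state space $\mathcal S$ has $S$ elements, and each state has a finite set of actions. Let $\mathcal X$ be the set of (state, action) pairs. The learner knows $\gamma\in(0,1)$ and a feature map $\phi$ on $\mathcal X$ of dimension at most $d$. Distinct actions at a state have distinct features, and some state has at least two actions. Let $\mathcal L$ be the space of functions $x\mapsto\phi(x)^\top\theta$.

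An MDP $M=(r,p)$ is *linear* if $r\in\mathcal L$ and $p(\cdot,s')\in\mathcal L$ for all $s'$. Summing over $s'$ shows that $\mathcal L$ contains the constants. The linear MDPs with mean rewards in $[0,1]$ form a polytope $\mathbb M$. We impose no norm constraint on their parameters.

We write $PV(x)=\sum_{s'}p(x,s')V(s')$ and $\mathrm{sp}(V)=\max V-\min V$. Policies are stationary and deterministic. Recall that $Q^\pi_M\in\mathcal L$, and that $\pi$ is optimal if and only if it is greedy for $Q_M^\pi$. When the optimal policy $\pi^\star$ is unique, the gap is $\Delta(M)=\min_{s,\,a\ne\pi^\star(s)}(V^\star(s)-Q^\star(s,a))$. The letters $c$ and $C$ denote positive universal constants.

### 3.2 Best policy identification

A query at $x\in\mathcal X$ returns a Bernoulli reward $R$ with mean $r(x)$ and an independent next state $s'\sim p(x,\cdot)$. An algorithm queries adaptively, stops after $\tau$ queries, and returns a policy. It is *$\delta$-PAC* if, on every $M\in\mathbb M$ with a unique optimal policy, it stops almost surely and returns that policy with probability at least $1-\delta$. All our guarantees concern such $M$.

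## 4 Sample Complexity Lower Bounds

Let $\mathrm{Alt}(\pi)$ be the set of linear MDPs in which $\pi$ is not optimal. For a distribution $\omega$ on $\mathcal X$, define

$$\mathrm{KL}_{M|M'}(x)=\mathrm{kl}(r(x),r'(x))+\mathrm{KL}(p(x,\cdot)\|p'(x,\cdot)),$$

$$\Gamma(M,\pi,\omega)=\inf_{M'\in\mathrm{Alt}(\pi)}\sum_x\omega_x\,\mathrm{KL}_{M|M'}(x),\qquad T^\star(M)^{-1}=\sup_\omega\Gamma(M,\pi^\star,\omega).$$

Replacing $r$ by $(3-r)/5$ gives an alternative at divergence at most $\log(5/2)$. Hence $T^\star\ge1$.

**Proposition 1** ([1, Proposition 1], with $\varepsilon=0$). *Every $\delta$-PAC algorithm satisfies $\mathbb E_M[\tau]\ge T^\star(M)\,\mathrm{kl}(\delta,1-\delta)$.*

This bound compares $M$ with one alternative at a time. Comparing mixtures of instances gives much more.

**Theorem 1.** *Let $k\ge1$ and $d\ge7$ be integers, let $H\ge4$, and let $S,T\ge Ck^2$. There is a feature map of dimension at most $d$, with at most $S$ states and at most two actions per state, with the following property. For every $\delta\le1/100$ and every $\delta$-PAC algorithm, some $M\in\mathbb M$ satisfies $T^\star(M)\le T$, $\Delta(M)\ge1/T$, and*

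$$\mathbb E_M[\tau]\ \ge\ \frac{c\,T}{k^6}\,\min\Big\{S^{k/(k+1)},\ \ H\min\{T,2^{d/4}\}\,L\Big\}.$$

Taking $k=1$, letting $S\to\infty$, and then letting $\delta\to0$ gives the following consequence.

**Corollary 1.** *Fix $d\ge7$, $H\ge4$ and $T\ge C$. Suppose that for every feature map and every $\delta$, some $\delta$-PAC algorithm satisfies*

$$\mathbb E_M[\tau]\le g(d,H,T)\,L+f(d,H,T)$$

*whenever $T^\star(M)\le T$ and $\Delta(M)\ge1/T$. Then $g(d,H,T)\ge cHT\min\{T,2^{d/4}\}$, whatever the function $f$.*

The construction exploits the non-negativity of transition probabilities. The optimal action depends on the rate at which the system leaves a rewarding state. Non-negativity forces this rate to exceed an $\ell_1$-type functional of the transitions at other pairs. Each alternative must change that functional or pay a comparable cost elsewhere, so $T^\star$ is small. However, the functional cannot be estimated until some next states have been seen repeatedly, and measuring the rate directly is expensive.

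The hard instances share one reward function and satisfy the norm assumptions of [1]. The proof, in Appendix A, uses correctness only on these instances. It therefore also applies under those assumptions, and when rewards are known.

## 5 The LTS Algorithm

LTS learns the model in Hellinger distance, uniformly over $\mathcal X$, and samples from the allocation that is optimal for its estimate.

### 5.1 Reweighted estimators

We state the estimation results abstractly, since FAC uses them too. Let $\mathcal Z$ be a finite set and let $\mathcal F$ be a known space of functions on $\mathcal Z$, of dimension at most $m$. Sampling $z\in\mathcal Z$ returns $Y\in[0,1]^K$ with $\mathbb E[Y_y]=f_y(z)$, where $f_1,\dots,f_K\in\mathcal F$ are unknown. Let $\epsilon,\delta\in(0,1)$.

**Proposition 2.** *Suppose upper bounds $u_y\ge f_y$ are known. There are a distribution $\omega$ on $\mathcal Z$ and functions $e_y\ge0$ with $\sum_ye_y(z)\le\epsilon$ for all $z$, depending only on $(\mathcal F,u,\epsilon)$, such that the following holds. From $CmK(m+\log(K/\delta))/\epsilon$ independent samples with $z\sim\omega$, one can compute estimates that satisfy, with probability at least $1-\delta$,*

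$$(\hat f_y(z)-f_y(z))^2\le u_y(z)\,e_y(z)\qquad\text{for all }y,z.$$

Each estimate provides better upper bounds, so the procedure can be iterated.

**Proposition 3.** *Let $J=\lceil\log_2(2K/\epsilon)\rceil$. From $CmKJ(m+\log(KJ/\delta))/\epsilon$ adaptive samples, one can compute intervals that satisfy, with probability at least $1-\delta$,*

$$f_y(z)\in[l_y(z),u_y(z)]\ \text{ for all }y,z,\qquad \max_z\sum_y\Big(\sqrt{u_y(z)}-\sqrt{l_y(z)}\Big)^2\le\epsilon .$$

### 5.2 Sampling rule

The *entries* $f^M_y$ of an MDP $M$ are the $S+2$ linear functions $p(\cdot,s')$, $r$ and $1-r$. Proposition 3 applies to them with $\mathcal Z=\mathcal X$, $m=d$ and $K=S+2$. The next result shows that accuracy slightly below $1/T^\star$ is enough to find a good allocation.

**Proposition 4.** *Let $M,\hat M\in\mathbb M$ satisfy $\sum_y\big(\sqrt{f^M_y(x)}-\sqrt{f^{\hat M}_y(x)}\big)^2\le\epsilon\le1$ for all $x$. Then for all $\pi$ and $\omega$,*

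$$\Big|\sqrt{\Gamma(M,\pi,\omega)}-\sqrt{\Gamma(\hat M,\pi,\omega)}\Big|\le C\sqrt{\epsilon\log(12HS/\epsilon)}.$$

### 5.3 Stopping and decision rules

Let $\mathrm{lik}_t(M')$ be the likelihood of the first $t$ observations under $M'$. Let $\overline{\mathrm{lik}}_t$ be its average over the uniform distribution on $\mathbb M$. LTS stops and returns $\pi$ as soon as some policy $\pi$ satisfies

$$\overline{\mathrm{lik}}_t>\delta^{-1}\sup_{M'\in\mathrm{Alt}(\pi)}\mathrm{lik}_t(M').\tag{1}$$

> **Algorithm 1: LTS**, with parameter $\eta\in(0,1]$. Set $\eta_0=1/\lceil10/\eta\rceil$.
>
> 1. Use every $(1/\eta_0)$-th query for estimation, in epochs $j=1,2,\dots$ Epoch $j$ applies Proposition 3 to the entries, with accuracy $2^{-j}$ and failure probability $8^{-j}$.
> 2. After each epoch, pick $\hat M\in\mathbb M$ consistent with the intervals, or any $\hat M$ if none is. Let $(\hat\pi,\hat\omega)$ maximize $\Gamma(\hat M,\cdot,\cdot)$.
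> 3. Draw every other query from the latest $\hat\omega$, which is initially arbitrary.
> 4. Stop when (1) holds.

### 5.4 Performance analysis

**Theorem 2.** *LTS is $\delta$-PAC, and*

$$\mathbb E_M[\tau]\le(1+\eta)\,T^\star L+C\eta^{-4}d^2S\,T^\star\log^3(2dSHT^\star/\eta).$$

*In particular, the choice $\eta=\min\{1,L^{-1/5}\}$ gives $\mathbb E_M[\tau]/L\to T^\star(M)$ as $\delta\to0$.*

*Proof of correctness.* If LTS returns a wrong policy $\pi$, then $M\in\mathrm{Alt}(\pi)$, so $\overline{\mathrm{lik}}_t/\mathrm{lik}_t(M)>1/\delta$ for some $t$. Under $M$ this ratio is a non-negative supermartingale started at 1. Ville's inequality bounds the probability of this event by $\delta$. ∎

The bound on $\mathbb E_M[\tau]$ is proved in Appendix C.

## 6 The FAC Algorithm

### 6.1 From Bellman residuals to alternatives

Without learning the model, we can only estimate low-dimensional quantities such as Bellman residuals. The following proposition links them to $T^\star$. It turns a function with a small residual into the exact value function of a nearby linear MDP.

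**Proposition 5.** *Let $0<\lambda<1/(4T^\star(M))$ and $Q\in\mathcal L$. Let $V$ be either $\max_aQ(\cdot,a)$ or $Q(\cdot,\pi^\star(\cdot))$. If*

$$\mathrm{sp}\big(Q-r-\gamma(1-\lambda)PV\big)\le\lambda\,\big(\gamma\,\mathrm{sp}(V)+2\big),\tag{2}$$

*then $\pi^\star$ is greedy for $Q$. If (2) is strict, then $\pi^\star$ is the only greedy policy.*

*Proof.* By (2), there is $q\in\mathcal L$ with $0\le q\le1$ such that

$$Q-r-\gamma(1-\lambda)PV=\lambda(\gamma\,\mathrm{sp}(V)+2)\,q+\text{const}.$$

Let $\tilde p(x,\cdot)$ move to a fixed maximizer of $V$ with probability $q(x)$, and to a fixed minimizer otherwise. Define $M''\in\mathbb M$ by

$$p''=(1-\lambda)p+\lambda\tilde p,\qquad r''=\frac{r+2\lambda q}{1+2\lambda}.$$

Then $Q-\gamma P''V=(1+2\lambda)r''+\text{const}$. So an increasing affine function of $Q$ equals $Q^\star_{M''}$ or $Q^{\pi^\star}_{M''}$, according to the choice of $V$.

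At every pair, $\mathrm{KL}_{M|M''}\le\log(1+2\lambda)-\log(1-\lambda)\le4\lambda<1/T^\star$. Therefore $M''\notin\mathrm{Alt}(\pi^\star)$, and $\pi^\star$ is greedy for $Q$.

If (2) is strict, it survives small perturbations of $Q$ in $\mathcal L$. Distinct actions have distinct features, so such a perturbation could break any tie against $\pi^\star$. Hence there is no tie. ∎

### 6.2 Sampling, stopping and decision rules

For $Q\in\mathcal L$, let $V_Q=\max_aQ(\cdot,a)$ and $b_Q=\gamma\,\mathrm{sp}(V_Q)+2$. Let $\mathcal T_\lambda Q=r+\gamma(1-\lambda)PV_Q$. For a policy $\pi$, let $\mathcal W_\pi$ be the polytope of functions $W:\mathcal S\to[0,1]$ of the form $Q(\cdot,\pi(\cdot))$ with $Q\in\mathcal L$.

The map $(x,W)\mapsto PW(x)$ is bilinear in $\phi(x)$ and $W$. It therefore lies in a known space of dimension at most $d^2$. It can be sampled by querying $x$ and returning $W(s')$.

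> **Algorithm 2: FAC.** For phases $i=1,2,\dots$, with $\lambda=2^{-i}$ and fresh samples:
>
> 1. *Find.* Take a minimal $(\lambda/8)$-net $\mathcal Q$ of $\{Q\in\mathcal L:0\le Q\le H\}$ in the sup norm. Use Proposition 2 to estimate $\mathcal T_\lambda Q$ within $\lambda b_Q/16$ for all $Q\in\mathcal Q$, with total failure probability $8^{-i}$. Pick $Q\in\mathcal Q$ within $\lambda b_Q/4$ of its estimate, or any $Q$ if none is. Let $\pi$ be greedy for $Q$.
> 2. *Certify.* Apply Proposition 3 twice, with $K=1$, $\epsilon=\lambda^2/(16H)$ and failure probability $8^{-i}\delta$. Apply it once to $r$, and once to $(x,W)\mapsto PW(x)$ with $W$ ranging over the vertices of $\mathcal W_\pi$.
> 3. Stop and return $\pi$ if it is optimal in every $M'\in\mathbb M$ consistent with these intervals.

### 6.3 Performance analysis

**Theorem 3.** *FAC is $\delta$-PAC. With $\iota=\log(2HT^\star)$,*

$$\mathbb E_M[\tau]\le C\,d^2H\,T^{\star2}\,\iota\,(L+d^2+\iota).$$

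*Proof of correctness.* With probability at least $1-2\sum_i8^{-i}\delta\ge1-\delta$, the true MDP is consistent with the intervals of every phase. On this event, any returned policy is optimal. ∎

The bound on $\mathbb E_M[\tau]$ is proved in Appendix D. That proof also shows that the first step finds $\pi^\star$ from $\tilde O(d^2T^{\star2})$ samples. The factor $H$ is spent on certification alone.

We now combine the three theorems. Let $N^\star$ be the supremum, over feature maps with at most $S$ states and dimension at most $d$, of

$$\inf_{\delta\text{-PAC algorithms}}\ \ \sup_{M:\,T^\star(M)\le T}\mathbb E_M[\tau].$$

**Theorem 4.** *Let $H\ge4$, $\delta\le1/100$, $T\ge C\log^2(2S)$ and $d\ge4\log_2T$. Then*

$$\frac{c}{\log^6(2S)}\ \le\ \frac{N^\star}{\min\{T(L+S),\ HT^2L\}}\ \le\ C\,d^4\log^3(2dSHT).$$

*The upper bound is achieved without knowledge of $T$.*

*Proof.* For the upper bound, alternate the queries of LTS (with $\eta=1$) and FAC, each at level $\delta/2$. Stop when either stops.

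For the lower bound, consider a single state with two actions of means $1/2\pm x$. Its characteristic time is $1/\mathrm{kl}(1/2+x,1/2)$, which equals $T$ for a suitable $x$. Proposition 1 gives $N^\star\ge cTL$, which suffices when $S$ is bounded. For large $S$, Theorem 1 with $k=\lceil\log S\rceil$ gives $N^\star\ge c\min\{TS,HT^2L\}/\log^6(2S)$. Averaging the two bounds concludes the proof. ∎

## A Sample Complexity Lower Bounds

### A.1 The hard instances

We use [12, Lemma 1]. For every even $k$, it gives two probability measures on $[-1,1]$ with equal moments up to order $k$, whose means of $|u|$ differ by $2\delta_k$. Here $\delta_k>0$ is the uniform distance from $|u|$ to the polynomials of degree at most $k$, and $k\delta_k$ converges to a positive constant.

Rounding $k$ up and mixing the two measures, we obtain for every $k\ge1$ measures $\nu_+$ and $\nu_-$ with equal moments up to order $k$, such that

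$$\mathbb E_{\nu_\pm}|u|=a_0\pm4\zeta,\qquad \zeta=c_0/k\le1/8,$$

where $c_0>0$ is universal.

**Parameters.** Set

$$\kappa=1-\gamma\le1/4,\qquad\beta=4/T,\qquad\alpha=100\beta/\zeta^2 .$$

Let $D$ be the largest integer with $4D+3\le d$ and $2^D\le\min\{T,S/16\}$. Let $N$ be the largest multiple of $2^D$ not exceeding $S/4$. When the constant $C$ in Theorem 1 is large enough,

$$D\ge1,\qquad\alpha\le1/2,\qquad4D\beta\le1/2,\qquad N\ge S/8,\qquad N\zeta^2\ge3 .$$

Give each $j\in[N]$ a label $w(j)\in\{0,1\}^D$, using all labels equally often. Finally, set

$$\ell_0=\kappa(1-\alpha+\alpha a_0)\le\kappa,\qquad\rho=2(\kappa+\gamma\ell_0)\le1 .$$

**Features.** Denote the standard basis of $\mathbb R^{4D+3}$ by $e_\bot,e_0,e_1$ and $e_{i,b,\sigma}$, where $i\in[D]$, $b\in\{0,1\}$ and $\sigma=\pm1$. We call the vectors $e_{i,b,\sigma}$ *anchors*, and denote their average by $\bar y$. For $w\in\{0,1\}^D$, define

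$$e_\top=\frac{e_0+e_1}2,\qquad y_{w,\sigma}=\frac1D\sum_ie_{i,w_i,\sigma},\qquad z_{w,\sigma}=e_\top+\kappa\,(y_{w,\sigma}-\bar y).$$

The states are the following.

- The states of $G=[N]\times\{\pm1\}$ have one action, with feature $e_\bot$.
- The state $\top$ has one action, with feature $e_\top$.
- The state $s_0$ has action 1 with feature $\bar y$, and action 2 with feature $(1-\rho)e_\bot+\rho e_\top$.
- Each of the vectors $e_0$, $e_1$, $e_{i,b,\sigma}$ and $z_{w,\sigma}$ is the feature of one further single-action state.

There are $2N+4+4D+2^{D+1}\le S$ states, and all features have norm at most 1. We identify a pair with its feature.

**Dynamics.** For $u\in[-1,1]^N$, we define $M_u$ on the basis vectors. The reward is 0 at $e_\bot$ and $e_0$. It is 1 at $e_1$ and at the anchors. From $e_\bot$, the next state is uniform on $G$. For $(j,\xi)\in G$,

$$p(e_{i,b,\sigma},(j,\xi))=\frac{1-\alpha}N\,\mathbf 1\{w_i(j)\ne b\}+\frac\alpha{2N}(1+\sigma\xi u_j),\tag{3}$$

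$$p(e_0,(j,\xi))=p(e_1,(j,\xi))=\frac\kappa{2N}\big(1-\alpha+\alpha(|u_j|+\zeta)\big).$$

The probabilities (3) sum to one. The remaining mass from $e_0$ and $e_1$ goes to $\top$. With $\bar a=\frac1N\sum_j|u_j|$, the probability of leaving $\top$ is

$$\ell=\kappa\big(1-\alpha+\alpha(\bar a+\zeta)\big)\le1/2 .$$

The law $p(\bar y,\cdot)$ is uniform on $G$. Let $h(w,j)$ be the fraction of coordinates in which $w$ and $w(j)$ differ. By linearity,

$$p(z_{w,\sigma},(j,\xi))=\kappa\Big[\frac{1-\alpha}N\,h(w,j)+\frac\alpha{2N}\big(|u_j|+\sigma\xi u_j+\zeta\big)\Big]>0,\tag{4}$$

while $p(z_{w,\sigma},\top)=1-\ell$ and $r(z_{w,\sigma})=1/2$. All other features are convex combinations of basis vectors. Thus $M_u\in\mathbb M$.

**Values.** The value is 0 on $G$ and $1/(2(\kappa+\gamma\ell))$ at $\top$. Hence

$$Q^\star(s_0,1)=1,\qquad Q^\star(s_0,2)=q(\ell):=\frac{\kappa+\gamma\ell_0}{\kappa+\gamma\ell}.$$

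The function $q$ is decreasing. Since $\gamma\ge3/4$ and $\ell_0\le\kappa$,

$$\ell'\ge\ell_0+2\kappa\alpha\zeta\quad\Longrightarrow\quad q(\ell')\le1-\alpha\zeta/2.\tag{5}$$

Call $u$ *high* if $\bar a\ge a_0+3\zeta$, and *low* if $\bar a\le a_0-3\zeta$. If $u$ is high, then action 1 is optimal and $\Delta(M_u)\ge\alpha\zeta/2\ge1/T$. If $u$ is low, then $\ell<\ell_0$ and action 2 is the unique optimal action.

### A.2 The characteristic time is small

**Lemma 1.** *If $u$ is high, then $T^\star(M_u)\le T$.*

*Proof.* Let $\omega$ put mass $1/4$ on each of $e_\bot,e_0,e_1$, and spread the last quarter uniformly over the anchors. Let $M'$ be any linear MDP with $\sum_x\omega_x\mathrm{KL}_{M_u|M'}(x)\le1/T$. We must show that action 1 is optimal in $M'$.

*Step 1: consequences of closeness.* The divergence is at most $\beta$ at $e_\bot$, $e_0$ and $e_1$, and on average over the anchors. A divergence $\mathrm{KL}(\mu\|\mu')$ is at least the mass that $\mu'$ puts outside the support of $\mu$. With $O=\mathcal S\setminus(G\cup\{\top\})$, it follows that

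$$r'(e_\bot)\le\beta,\qquad|r'(e_\top)-\tfrac12|\le\beta,\qquad r'(\bar y)\ge1-\beta,$$

$$p'(e_\bot,G)\ge1-\beta,\qquad p'(\bar y,G)\ge1-\beta,\qquad p'(e_\top,O)\le\beta .$$

Moreover, $p'(x,O)\le1/2$ at every pair. At an anchor this probability is at most $4D\beta$. At $z_{w,\sigma}$ it is at most $\beta+\kappa$, and elsewhere it is at most $\beta$.

*Step 2: non-negativity bounds the exit rate.* For $s'=(j,\xi)\in G$, choose $\sigma(s')=\pm1$ with $\sigma(s')\xi u_j=-|u_j|$. The constraint $p'(z_{w(j),\sigma(s')},s')\ge0$ reads

$$p'(e_\top,s')\ge\kappa\big(p'(\bar y,s')-p'(y_{w(j),\sigma(s')},s')\big).\tag{6}$$

Let $\mathsf P$ and $\mathsf P'$ be the joint laws of a uniform anchor $e_{i,b,\sigma}$ and its next state $s'$, under $M_u$ and $M'$ respectively. Let $E$ be the event that $s'=(j,\xi)\in G$, $b=w_i(j)$ and $\sigma=\sigma(s')$. Summing (6) over $G$ gives

$$\ell':=p'(e_\top,G)\ge\kappa\big(1-\beta-4\mathsf P'(E)\big).$$

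By (3), $4\mathsf P(E)=\alpha(1-\bar a)$. Also, $(\sqrt{\mathsf P(E)}-\sqrt{\mathsf P'(E)})^2\le\mathrm{KL}(\mathsf P\|\mathsf P')\le\beta$. Hence

$$4\mathsf P'(E)\le\alpha(1-\bar a)+4\sqrt{\alpha\beta}+4\beta .$$

Since $4\sqrt{\alpha\beta}+5\beta\le\alpha\zeta$ and $u$ is high, we obtain $\ell'\ge\ell_0+2\kappa\alpha\zeta$.

*Step 3: action 1 remains optimal.* Let $V'$ and $Q'$ be the value functions in $M'$ of the policy that plays action 1. The function $V'$ takes a single value $v$ on $G$. Put $g=\kappa v\in[0,1]$, $U=V'-v$ and $B=U(\top)$. Along this policy,

$$U=r'-g+\gamma P'U.\tag{7}$$

Evaluate (7) at a maximizer and at a minimizer of $U$, and use $p'(x,O)\le1/2$. This gives

$$\min\{B,0\}-2\le U\le\max\{B,0\}+2 .$$

Suppose $B\le0$. Then (7) on $G$ gives $g\le3\beta$. At $\top$ it gives $B\ge\frac12-4\beta+\gamma(B-2\beta)$, so $\kappa B\ge\frac12-6\beta>0$, a contradiction. Thus $B>0$ and $-2\le U\le B+2$.

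Equation (7) at $\top$ and at $s_0$ now yields

$$0<(\kappa+\gamma\ell')B\le\tfrac12-g+3\beta,\qquad U(s_0)\ge1-g-3\beta .$$

By linearity of $Q'$ and by (5),

$$Q'(s_0,2)-v=\rho B\le(1-\alpha\zeta/2)(1-2g+6\beta)\le1-g+6\beta-\alpha\zeta/2 .$$

Since $\alpha\zeta/2>9\beta$, this is smaller than $U(s_0)=Q'(s_0,1)-v$. So action 1 is optimal in $M'$. ∎

### A.3 Proof of Theorem 1

**Lemma 2.** *For all $u,u'\in[-1,1]^N$ and every pair $x$ that is not an anchor,*

$$\mathrm{KL}_{M_u|M_{u'}}(x)\le I:=\kappa\Big(17\alpha^2+\frac{4\alpha}{\zeta2^D}\Big).$$

*Proof.* The rewards and $p(e_\bot,\cdot)$ do not depend on $u$. The common transition law of $e_0$, $e_1$ and $e_\top$ is the average of the laws $p(z_{w,\sigma},\cdot)$. The law $p(\bar y,\cdot)$ is uniform. By convexity, it therefore suffices to treat $x=z_{w,\sigma}$.

We bound the $\chi^2$-divergence, which dominates the KL divergence. Each probability in (4) changes by at most $\kappa\alpha/N$ when $u$ changes.

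- The $2N/2^D$ states with $w(j)=w$ each have probability at least $\kappa\alpha\zeta/(2N)$. They contribute at most $4\kappa\alpha/(\zeta2^D)$.
- The other states of $G$ have probability at least $\kappa h(w,j)/(2N)$. With $X\sim\mathrm{Bin}(D,1/2)$, they contribute at most
$$4\kappa\alpha^2\,\mathbb E\big[\mathbf 1\{X\ge1\}D/X\big]\le8\kappa\alpha^2D\,\mathbb E\big[1/(X+1)\big]\le16\kappa\alpha^2 .$$
- The state $\top$ contributes at most $2\kappa^2\alpha^2\le\kappa\alpha^2$. ∎

Fix a $\delta$-PAC algorithm and let $n=\lfloor8\sup_{u\text{ high}}\mathbb E_{M_u}[\tau]\rfloor$, which we may assume is finite. By Lemma 1, it suffices to bound $n$ from below. If $n>N^{k/(k+1)}/(3\alpha)$, then $n\ge ck^{-2}TS^{k/(k+1)}$ and we are done. Assume the contrary.

*Two experiments.* Under $\mathbb P_\pm$, draw $u\sim\nu_\pm^{\otimes N}$. For each $j$, draw $k$ independent signs with mean $u_j$. Then run the algorithm on $M_u$ for at most $n$ queries, generating the next state at an anchor $e_{i,b,\sigma}$ as follows.

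- With probability $1-\alpha$, return a uniform state $(j,\xi)$ with $w_i(j)\ne b$.
- Otherwise, pick $j$ uniformly, take its next unused sign $\xi$, and return $(j,\sigma\xi)$. Abort if no sign is left.

Until it aborts, this is a genuine run on $M_u$. The probability of aborting is at most $N(n\alpha/N)^{k+1}\le1/9$.

*Their divergence is small.* The $Nk$ signs have the same law under $\mathbb P_+$ and $\mathbb P_-$, because the moments of $\nu_\pm$ agree up to order $k$. Condition on the signs and on the past of the simulation. A step at an anchor then has the same law in both experiments. At any other pair $x$, each conditional law is a mixture over $u$ of the observation laws at $x$. By Lemma 2 and joint convexity, their divergence is at most $I$. By the chain rule, the two laws of the signs and the run have divergence at most $nI$.

*The algorithm distinguishes them.* Let $A$ be the event that the run stops within $n$ queries, without aborting, and returns action 1. By Hoeffding's inequality, $u$ is high under $\mathbb P_+$ and low under $\mathbb P_-$, except with probability $e^{-2N\zeta^2}$. Put $L'=\min\{L,2N\zeta^2\}\ge\log100$. Markov's inequality and correctness give

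$$\mathbb P_+(A)\ge1-e^{-6}-\tfrac18-\tfrac19-\delta\ge\tfrac12,\qquad\mathbb P_-(A)\le2e^{-L'} .$$

By data processing, $nI\ge\frac12(L'-\log2)-\log2\ge L'/4$.

*Conclusion.* Since $2^D\le T$, we have $I\le Ck^4/(HT2^D)$. Hence $n\ge ck^{-4}HT\,2^DL'$. Now $2^D\ge c\min\{T,S,2^{d/4}\}$ and $L'\ge c\min\{L,S/k^2\}$, and both quantities are at least 1. Therefore

$$2^DL'\ge ck^{-2}\min\big\{S,\ \min\{T,2^{d/4}\}L\big\},$$

which proves the theorem. ∎

## B Reweighted Estimation

### B.1 Proof of Proposition 2

We use the following theorem of [15]. From $n\ge C\log(2/\delta)$ i.i.d. vectors with covariance $\Sigma$, one can estimate their mean with squared Euclidean error at most $C(\mathrm{tr}\,\Sigma+\|\Sigma\|\log(2/\delta))/n$, with probability at least $1-\delta$.

Interpret division by $\sqrt{u_y(z)}$ as giving zero when $u_y(z)=0$. The function $f_y/\sqrt{u_y}$ lies in a known space of dimension $m_y\le m$. Write it as $\psi_y(z)^\top\theta_y$, where the vectors $\psi_y(z)$ span $\mathbb R^{m_y}$. Let $\omega$ maximize $\sum_y\log\det\Lambda_y(\omega)$, where $\Lambda_y(\omega)=\sum_z\omega_z\psi_y(z)\psi_y(z)^\top$. Change coordinates so that each $\Lambda_y(\omega)$ is the identity.

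The derivative of the objective towards the point mass at $z$ is non-positive. This says that

$$\sum_y\|\psi_y(z)\|^2\le\sum_ym_y\le mK\qquad\text{for all }z.$$

For $z\sim\omega$, the vector $\psi_y(z)Y_y/\sqrt{u_y(z)}$ has mean $\theta_y$. Its second-moment matrix is at most the identity, because $\mathbb E[Y_y^2\mid z]\le f_y(z)\le u_y(z)$. With the stated sample size, [15] and a union bound give $\|\hat\theta_y-\theta_y\|^2\le\epsilon/(mK)$ for all $y$. Take $\hat f_y=\sqrt{u_y}\,\psi_y^\top\hat\theta_y$ and $e_y=\epsilon\|\psi_y\|^2/(mK)$. ∎

### B.2 Proof of Proposition 3

Start with the intervals $[0,1]$ and repeat the following step $J$ times. Apply Proposition 2 with the current upper endpoints, accuracy $\epsilon/64$ and failure probability $\delta/J$. Intersect each interval $[l,u]$ with $[\hat f-\sqrt{ue},\hat f+\sqrt{ue}]$, keeping the old interval if the intersection is empty.

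Suppose that all $J$ applications succeed. Each new interval $[l',u']$ then contains $f$ and has length at most $2\sqrt{ue}$. The case $u=0$ is trivial. Otherwise there are two cases.

- If $u'\ge u/4$, then $(\sqrt{u'}-\sqrt{l'})^2\le(u'-l')^2/u'\le16e$.
- If $u'<u/4$, then $l<u/4$, so $(\sqrt u-\sqrt l)^2\ge u/4$. Hence
$$(\sqrt{u'}-\sqrt{l'})^2\le2\sqrt{ue}\le u/8+8e\le\tfrac12(\sqrt u-\sqrt l)^2+8e .$$

Thus $\Psi(z)=\sum_y(\sqrt{u_y(z)}-\sqrt{l_y(z)})^2$ is replaced by at most $\Psi(z)/2+\epsilon/4$ at each step. After $J$ steps it is at most $K2^{-J}+\epsilon/2\le\epsilon$. ∎

## C Sample Complexity Analysis of LTS

### C.1 Regularizing the alternatives

**Lemma 3.** *Let $\xi\in(0,1]$ and $M'\in\mathrm{Alt}(\pi)$. There is $M''\in\mathrm{Alt}(\pi)$ whose entries satisfy $f^{M''}_y\ge e^{-\xi}f^{M'}_y$ and $f_y^{M''}\ge\xi/(12HS)$.*

*Proof.* Let $p''=(1-\lambda)p'+\lambda/S$ with $\lambda=\xi/(8H)$. Let $Q$ and $V$ be the value functions of $\pi$ in $M'$. Then $Q-\gamma P''V=r'+e$, where $e\in\mathcal L$ and $|e|\le\xi/8$. Set

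$$r''=\frac{r'+e+\xi/4}{1+\xi/2}.$$

We have $r''\ge(r'+\xi/8)/(1+\xi/2)$ and $1-r''\ge(1-r'+\xi/8)/(1+\xi/2)$, so the stated bounds hold. Moreover, $Q^\pi_{M''}$ is an increasing affine function of $Q$. Hence $\pi$ is not greedy for it. ∎

In particular, $\mathrm{KL}_{M|M''}\le\mathrm{KL}_{M|M'}+2\xi$ for every $M$. The infimum defining $\Gamma$ may therefore be restricted to MDPs with positive entries. This makes $\Gamma$ upper semicontinuous in $\omega$, so the maximum in Algorithm 1 exists.

### C.2 Proof of Proposition 4

Let $\psi(x)=e^{-x}-1+x$. Then

$$\psi(x)\ge\frac{x^2}{2+\max\{x,0\}}.\tag{8}$$

For $x\le0$ this follows from the power series. For $x\ge0$ it is equivalent to $(2+x)e^{-x}-2+x\ge0$, whose left side vanishes at 0 and is non-decreasing.

Let $b=\log(12HS/\epsilon)$ and fix $q\ge e^{-b}$. For $p\in[0,1]$, put

$$F_q(p)=p\log(p/q)-p+q=p\,\psi(x),\qquad x=\log(p/q)\le b.$$

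The squared derivative of $\sqrt{F_q(p)}$ with respect to $\sqrt p$ is $x^2/\psi(x)\le2+b$. So $\sqrt{F_q(p)}$ is $\sqrt{2+b}$-Lipschitz in $\sqrt p$.

Given $M'\in\mathrm{Alt}(\pi)$, take $M''$ from Lemma 3 with $\xi=\epsilon$. The divergence $\mathrm{KL}_{M|M''}(x)$ is the sum of $F_q(p)$ over the entries $p=f_y^M(x)$ and $q=f_y^{M''}(x)$. The same holds for $\hat M$. Minkowski's inequality gives

$$\Big(\sum_x\omega_x\mathrm{KL}_{\hat M|M''}(x)\Big)^{1/2}\le\Big(\sum_x\omega_x\mathrm{KL}_{M|M'}(x)+2\epsilon\Big)^{1/2}+\sqrt{(2+b)\epsilon}.$$

Take the infimum over $M'$, and then exchange the roles of $M$ and $\hat M$. ∎

### C.3 Proof of Theorem 2

Let $\iota=\log(2dSHT^\star/\eta_0)$.

*Step 1: the allocations become nearly optimal.* Epoch $j$ uses $n_j\le Cd^2S\,2^j(j+\log S)^2$ queries. There is $j_0$ with $2^{j_0}\le CT^\star\iota/\eta_0^2$ such that, for $\epsilon\le2^{-j_0}$, the error in Proposition 4 is at most $\eta_0/(4\sqrt{T^\star})$. If an epoch $j\ge j_0$ succeeds, two applications of that proposition give

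$$\Gamma(M,\hat\pi,\hat\omega)\ge(1-\eta_0)/T^\star.\tag{9}$$

This forces $\hat\pi=\pi^\star$, since otherwise $M\in\mathrm{Alt}(\hat\pi)$ and the left side is zero.

Let $j(t)$ be the number of epochs completed by time $\eta_0t$. Then $j(t)\ge j_0$ for all $t\ge t_1:=C\eta_0^{-4}d^2ST^\star\iota^3$. Fix such a $t$. With probability at least $1-2\cdot8^{-j(t)}$, every epoch $j\ge j(t)$ succeeds. In that case, at least $(1-2\eta_0)t$ of the first $t$ queries are drawn from allocations satisfying (9).

*Step 2: a finite set of alternatives.* Consider the alternatives whose entries are all at least $\lambda=1/(12HSt)$. Their entries lie in the unit ball, for the sup norm, of a space of dimension at most $3dS$. So this set contains a $\lambda/(2t)$-net $\mathcal N$ with $\log|\mathcal N|\le CdSb$, where $b=2\log(1/\lambda)$.

By Lemma 3 with $\xi=1/t$, the entries of any alternative are at most $e^{2/t}$ times those of some element of $\mathcal N$. The likelihood of one observation is a product of two entries, so

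$$\sup_{M'\in\mathrm{Alt}(\pi^\star)}\mathrm{lik}_t(M')\le e^4\max_{M''\in\mathcal N}\mathrm{lik}_t(M'').$$

*Step 3: concentration.* Fix $M''\in\mathcal N$. Let $X_i\le b$ be the log-likelihood ratio of $M$ against $M''$ for observation $i$. Let $D_i\ge0$ be its conditional mean given the earlier rounds, and write $\mathbb E_i$ for this conditional expectation. Since $\mathbb E_i[e^{-X_i}]\le1$, we have $\mathbb E_i[\psi(X_i)]\le D_i$.

For $\theta\in(0,1]$ and $x\le b$, we have $\psi(\theta x)\le\theta^2(1+b)\psi(x)$. This follows from the power series when $x\le0$, and from (8) and $\psi(\theta x)\le\theta^2x^2/2$ when $x\ge0$. With $\theta=\eta_0/(1+b)$, we obtain

$$\mathbb E_i[e^{-\theta X_i}]=1-\theta D_i+\mathbb E_i[\psi(\theta X_i)]\le e^{-\theta(1-\eta_0)D_i}.$$

By Markov's inequality and a union bound, with probability at least $1-t^{-2}$, every $M''\in\mathcal N$ satisfies

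$$\sum_{i\le t}X_i\ge(1-\eta_0)\sum_{i\le t}D_i-\theta^{-1}\log(t^2|\mathcal N|).$$

On the event of Step 1, $\sum_{i\le t}D_i\ge(1-3\eta_0)t/T^\star$.

*Step 4: the mixture.* The set $(1-1/t)M+\mathbb M/t$ occupies at least a fraction $t^{-3dS}$ of $\mathbb M$. On this set, $\mathrm{lik}_t\ge(1-1/t)^{2t}\,\mathrm{lik}_t(M)\ge\mathrm{lik}_t(M)/16$. Hence $\overline{\mathrm{lik}}_t\ge t^{-3dS}\,\mathrm{lik}_t(M)/16$.

*Conclusion.* Outside an event of probability $2\cdot8^{-j(t)}+t^{-2}$,

$$\log\frac{\overline{\mathrm{lik}}_t}{\sup_{\mathrm{Alt}(\pi^\star)}\mathrm{lik}_t}\ \ge\ \frac{(1-4\eta_0)t}{T^\star}-\frac{CdSb^2}{\eta_0}\ \ge\ \frac{(1-5\eta_0)t}{T^\star},$$

where the last inequality uses $t\ge t_1$. If also $t>T^\star L/(1-5\eta_0)$, then (1) holds and $\tau\le t$.

At most $n_{j+1}/\eta_0^2+1$ values of $t$ have $j(t)=j$. The exceptional probabilities therefore sum to at most $Cd^2S\iota^2/\eta_0^2$. Since $1/(1-5\eta_0)\le1+\eta$, we conclude that $\mathbb E_M[\tau]\le(1+\eta)T^\star L+Ct_1$. The limit as $\delta\to0$ follows from this bound and Proposition 1. ∎

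## D Sample Complexity Analysis of FAC

We prove Theorem 3. Consider a phase $i$ with $\lambda=2^{-i}$.

*The cost of a phase.* The net satisfies $\log|\mathcal Q|\le Cd\log(2H/\lambda)$. For each $Q\in\mathcal Q$, the variable

$$Y=\frac{R+\gamma(1-\lambda)\big(V_Q(s')-\min V_Q\big)}{b_Q}$$

lies in $[0,1]$, and its mean is in $\mathcal L$. Apply Proposition 2 with $K=1$, $u\equiv1$, $\epsilon=(\lambda/16)^2$ and failure probability $8^{-i}/|\mathcal Q|$. The design does not depend on $Q$, so a single sample of size $Cd^2\lambda^{-2}\log(2H/\lambda)$ serves the whole net. Adding the cost of Proposition 3 with $m=d^2$, the phase uses at most

$$n_i=Cd^2H\,4^i\,(i+\log H)\,(d^2+L+i+\log H)$$

queries.

Suppose now that $\lambda<1/(4T^\star)$ and that all estimates of the phase are valid. The latter holds with probability at least $1-3\cdot8^{-i}$. We show that FAC stops.

*The first step finds $\pi^\star$.* The fixed point of the contraction $\mathcal T_\lambda$ is linear and takes values in $[0,H]$. Its nearest net point $Q$ satisfies $\|Q-\mathcal T_\lambda Q\|_\infty\le\lambda/4\le\lambda b_Q/8$, so it passes the test. Conversely, any $Q$ that passes satisfies $\|Q-\mathcal T_\lambda Q\|_\infty\le5\lambda b_Q/16$. Thus (2) holds strictly, and Proposition 5 gives $\pi=\pi^\star$.

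*The second step certifies it.* Let $M'\in\mathbb M$ be consistent with the intervals. Then $|r'-r|\le2\sqrt\epsilon\le\lambda/2$. For each vertex $W$ of $\mathcal W_\pi$, we have $|\sqrt{P'W}-\sqrt{PW}|\le\sqrt\epsilon$. Hence

$$P'W\ge PW-2\sqrt{\epsilon\,PW}\ge(1-\lambda)PW-\epsilon/\lambda .$$

The inequality between the outer terms is affine in $W$, so it holds on all of $\mathcal W_\pi$. This polytope is invariant under $W\mapsto1-W$. Applying the inequality to both $W$ and $1-W$ gives

$$-\epsilon/\lambda\le P'W-(1-\lambda)PW\le\lambda+\epsilon/\lambda\qquad\text{for all }W\in\mathcal W_\pi .$$

Let $Q$ and $V$ be the value functions of $\pi^\star$ in $M'$. Write $V=\min V+\mathrm{sp}(V)\,W$ with $W\in\mathcal W_\pi$. Since $Q=r'+\gamma P'V$ and $\mathrm{sp}(V)\le H$,

$$\mathrm{sp}\big(Q-r-\gamma(1-\lambda)PV\big)\le\lambda+\gamma\,\mathrm{sp}(V)\Big(\lambda+\frac{2\epsilon}\lambda\Big)\le\lambda\big(\gamma\,\mathrm{sp}(V)+2\big).$$

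By Proposition 5, $\pi^\star$ is greedy for $Q$, so it is optimal in $M'$. Thus FAC stops.

*Summing over phases.* Let $i_0$ be the first phase with $2^{i_0}>4T^\star$. Then

$$\mathbb E_M[\tau]\le\sum_{i\le i_0}n_i+3\sum_{i\ge i_0}8^{-i}n_{i+1}\le Cn_{i_0}.$$

Since $2^{i_0}\le8T^\star$, this is the stated bound. ∎
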